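# Minimization of Discretely Convex Loss Functions Using a Nearly Optimal Number of Noisy Measurements

Claude

*Autonomous unpublished manuscript*

# Abstract

Miller's discrete convexity is the oldest notion of convexity on an integer grid under which local minima are global. It contains the integrally convex, L♮-convex and M♮-convex functions, as well as functions that have no convex extension. Wang (2013) introduced discrete simultaneous perturbation stochastic approximation (DSPSA) and showed that its convergence condition does not cover this class. We determine, up to subexponential factors, how many measurements the whole class requires.

We give an algorithm that minimizes every discretely convex loss on $\{0,\dots,N\}^p$ exactly, using an expected $3^{p+o(p)}\log N$ noise-free measurements and only comparisons between them. Under sub-Gaussian noise of size $\sigma$, it reaches accuracy $\varepsilon$ at an additional cost factor of about $1+\sigma^2/\varepsilon^2$. Its probability of missing a unique optimum decays exponentially in the budget. We also show that every algorithm needs on the order of $3^p$ measurements, and that neither $\log N$ nor $\sigma^2/\varepsilon^2$ can be removed. Since $3^p$ is the cost of checking the neighbors of one point, finding the optimum costs little more than verifying it.

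# Chapter 1

# Introduction

Section 1.1 explains the question, Section 1.2 states the problem and reviews earlier algorithms, and Section 1.3 summarizes the results.

## 1.1 Motivation

Inventory levels, staffing levels and allocations of indivisible resources are often chosen by simulation. The simulation runs only at integer points and returns noisy values. The grid is too large to enumerate, so an algorithm must use the structure of the loss.

Wang (2013) designed DSPSA for this purpose. It takes two measurements per iteration and converges under an inner product condition. Section 2.2 of that dissertation compares the condition with the discrete convexity of Miller (1971) and shows that neither implies the other.

The failure belongs to the algorithm as well as to its analysis. Every function on $\{0,1\}^2$ is discretely convex. If $L(0,0)=0$, $L(1,0)=1$, $L(1,1)=2$ and $L(0,1)=4$, the mean update of DSPSA with Bernoulli perturbations leads to $(1,0)$, which is not optimal.

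This leaves a basic question. Can all discretely convex losses be minimized from noisy measurements at a cost that is logarithmic in the size of the grid? If so, how must the cost depend on the dimension?

## 1.2 Discretely Convex Stochastic Optimization

### 1.2.1 Problem Statement

Let $p\ge2$, $N\ge2$ and $\Theta=\{0,\dots,N\}^p$. A *box* is a product of intervals of integers. For $u\in\mathbb R^p$, let

$$\mathcal N(u)=\{\theta\in\mathbb Z^p:\|\theta-u\|_\infty<1\}.$$

These are the points obtained by rounding each coordinate of $u$ up or down. A loss $L:\Theta\to\mathbb R$ is *discretely convex* (Miller, 1971) if, for all $x,z\in\Theta$ and $0\le\lambda\le1$,

$$\min\{L(\theta):\theta\in\mathcal N(\lambda z+(1-\lambda)x)\}\le\lambda L(z)+(1-\lambda)L(x). \tag{1.1}$$

Wang (2013) states the definition with the Euclidean norm. That version is more restrictive, so our upper bounds apply to it too. Let $\theta^*$ be a minimizer and $L^*=L(\theta^*)$. A point is *$\varepsilon$-optimal* if its loss is at most $L^*+\varepsilon$.

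A measurement at $\theta\in\Theta$ returns $y(\theta)=L(\theta)+\xi$. We use two models for $\xi$.

- *Error at most $\eta$:* $|\xi|\le\eta$. The errors may depend arbitrarily on the past of the run.
- *Noise of size $\sigma$:* $E(e^{t\xi}\mid\text{past})\le e^{t^2\sigma^2/2}$ for all real $t$.

The bound $\eta$ or $\sigma$ is known. We assume no Lipschitz bound and no uniqueness of the minimizer.

**Example 1.1.** Discrete convexity does not give a convex extension. On $\{-1,0,1\}^3$, let $S$ consist of the three standard basis vectors and the points $(1,-1,0)$, $(0,1,-1)$, $(-1,0,1)$. Put $L=0$ on $S$ and $L(\theta)=2^{\|\theta\|_1}$ elsewhere.

On this grid it suffices to check (1.1) at $\lambda=1/2$. Indeed, for other $\lambda\in(0,1)$ the neighborhood contains both the nearer endpoint and the neighborhood of the midpoint. If $x$ and $z$ have no coordinate with opposite signs, both are roundings of their midpoint. Otherwise there are two cases. If both lie in $S$, some rounding is a basis vector. If, say, $x\notin S$, rounding toward zero gives a loss of at most $L(x)/2$.

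Thus $L$ is discretely convex. Yet the origin has loss 1 and is the average of three points with loss 0.

### 1.2.2 Previous Work on Algorithms

#### 1.2.2.1 Random Search and Stochastic Approximation

The stochastic ruler algorithm (SR; Yan and Mukai, 1992) and the stochastic comparison algorithm (SC; Gong et al., 1999) need no convexity. Wang (2013, Chapter 5) shows that, with their prescribed coefficients, their error probability after $k$ iterations decays no faster than $1/k$. For DSPSA, Wang obtains $O(k^{-\alpha})$ with $1/2<\alpha\le1$ under a strengthened inner product condition.

#### 1.2.2.2 Algorithms Based on Convex Combinations

For L♮-convex losses, Zhang et al. (2020a,b) obtain simulation costs polynomial in $p$ by using the Lovász extension. Without noise, Moriguchi et al. (2019) minimize integrally convex functions in time $C(p)\log N$, where $C(p)$ is superexponential. Veselov et al. (2020) obtain logarithmic dependence on $N$ for the class they call discrete convic. Larson et al. (2019) treat convex functions that can be evaluated only at integer points.

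In all these classes, a convex combination of good points is good. Example 1.1 shows that Miller's class lacks this property.

#### 1.2.2.3 Algorithms for the Whole Class

Miller (1971) proved that a point is optimal if it is optimal among its at most $3^p$ neighbors. If $L$ has range $G$, repeatedly moving to the best neighbor takes $O(3^pN\log(G/\varepsilon))$ measurements, by Lemma 2.1 below.

Alternatively, minimizing over all coordinates but one leaves a convex function of one variable. Nested bisection therefore takes $(O(\log N))^p$ measurements. We know of no earlier bound for the whole class that is linear in $\log N$, even in fixed dimension and without noise.

## 1.3 Summary of Main Results

Let $\mathcal C$ be the smallest worst-case expected number of measurements that suffices to return an $\varepsilon$-optimal point with probability at least $1-\delta$, where $\delta\le1/8$. The worst case is over all discretely convex losses and all noise of size $\sigma$. Theorems 4.1 and 5.1 give, for absolute constants $c,C>0$,

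$$c\Big(3^p+\log N+2^p\frac{\sigma^2}{\varepsilon^2}\log\frac1\delta\Big)\le\mathcal C\le3^pe^{C\sqrt p\log p}\,\log N\,\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac{\log N}{\delta}\Big).$$

In particular, **$\mathcal C=3^{p+o(p)}$ whenever $\log N$, $\sigma/\varepsilon$ and $\log(1/\delta)$ are subexponential in $p$.** Without noise the algorithm is exact, and its order $\log N$ is optimal in every fixed dimension. For exponentially large $\sigma/\varepsilon$, a gap between the bases 2 and 3 remains.

The proof rests on one observation. Jensen's inequality fails for $L$, but it holds after moving the point by at most $p$ in each coordinate. We therefore replace the value at a point by the minimum over a surrounding box of side polynomial in $p$. The displacement is absorbed by asking the search to retain a whole cube around $\theta^*$. Enumerating such a box would cost $p^{O(p)}$ measurements, but we minimize over it with only $e^{O(\sqrt p\log p)}$ local searches.

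Two ingredients come from earlier work. Choosing a random facet among many visited facets is due to Kalai (1992); see also Gärtner (1995). Obtaining ellipsoid cuts from a sequence of pyramids is due to Nemirovsky and Yudin (1983), and Agarwal et al. (2013) used it with noise. We prove the versions that we need.

Chapter 2 treats a small box, Chapter 3 the whole grid, and Chapter 4 random noise. Chapter 5 gives the lower bounds. All logarithms are natural unless a base is shown.

# Chapter 2

# Minimization over a Small Box

In this chapter, $L$ is discretely convex, measurements have error at most $\eta\ge0$, and all boxes lie in $\Theta$ and have side lengths at most an integer $D\ge1$. Put

$$\Delta=3\eta D,\qquad \operatorname{gap}_B(x)=L(x)-\min_BL .$$

A point $x\in B$ is a *solution* of $B$ if $\operatorname{gap}_B(x)\le\Delta$.

## 2.1 Local Search

A *local search* at $x$ in $B$ measures every $\theta\in B$ with $\|\theta-x\|_\infty\le1$. It returns a point $x^+$ with the smallest measured value, and it uses at most $3^p$ measurements.

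**Lemma 2.1.** For each $x\in B$ there is a $\theta\in B$ with $\|\theta-x\|_\infty\le1$ and

$$L(\theta)\le L(x)-\operatorname{gap}_B(x)/D.$$

Moreover, $n$ successive local searches started at $x$ end at a point with gap at most $e^{-n/D}\operatorname{gap}_B(x)+2\eta D$.

*Proof.* Let $z$ minimize $L$ on $B$, and apply (1.1) with $\lambda=1/D$. Every rounding of $x+(z-x)/D$ lies in $B$ and within distance 1 of $x$. This proves the first claim. It follows that

$$\operatorname{gap}_B(x^+)\le(1-1/D)\operatorname{gap}_B(x)+2\eta,$$

and iteration gives the second claim. Q.E.D.

The procedure $\mathrm{Test}(B,x)$ performs one local search at $x$. If $y(x)-y(x^+)>\Delta+2\eta$, it returns $x^+$ as a *move*. Otherwise it performs $\lceil D\log(7D)\rceil$ successive local searches from $x$ and declares the last point a solution.

**Lemma 2.2.** A move satisfies $L(x^+)<L(x)-\Delta$. A point declared to be a solution is a solution of $B$.

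*Proof.* The first claim follows from the error bound. If there is no move, every measured neighbor $\theta$ satisfies

$$L(\theta)\ge y(x^+)-\eta\ge L(x)-\Delta-4\eta.$$

Lemma 2.1 gives $\operatorname{gap}_B(x)\le D(\Delta+4\eta)\le7\eta D^2$. The further searches reduce the gap to at most $\eta D+2\eta D=\Delta$. Q.E.D.

These further searches return every solution to the same accuracy $\Delta$. This keeps errors from multiplying in the recursion below.

## 2.2 Algorithm Description

Lemma 2.1 alone gives no bound independent of the initial gap. To obtain one, we use recursion and randomization.

A *slice* $F$ of $B$ is obtained by fixing some coordinates at integer values in their ranges. The other coordinates are *free*. A *label* of $F$ is a pair $\ell=(i,v)$, where $i$ is free and $v$ is in its range. It determines the smaller slice $F_\ell=\{\theta\in F:\theta_i=v\}$. For $S\subseteq F$, let

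$$\operatorname{lab}_F(S)=\{(i,\theta_i):\theta\in S,\ i\text{ is free in }F\}.$$

Set

$$\gamma=\frac{\log(p+1)}{2\sqrt p}\le\frac12,\qquad a_k=(1+\gamma)^k .$$

A set $S\subseteq F$ is *$k$-improving for $x$* if $|\operatorname{lab}_F(S)|\ge a_k$ and $L(\theta)<L(x)-\Delta$ for every $\theta\in S$.

For $x\in F$, the procedure $\mathrm{Search}(F,k,x)$ returns either a solution of $F$ or a set.

Step 1: If $F$ has no free coordinate, return $x$ as a solution. Otherwise, if $k=0$, call $\mathrm{Test}(F,x)$ and return its solution or the set consisting of its move. In the remaining case, put $S=\emptyset$, $x_1=x$ and $j=1$.

Step 2: Call $\mathrm{Search}(F,k-1,x_j)$. If it gives a solution, return that solution. Otherwise call its output $S_j$ and add $S_j$ to $S$. If $|\operatorname{lab}_F(S)|\ge a_k$, return $S$.

Step 3: Draw $\ell$ uniformly from $\operatorname{lab}_F(S_j)$, choose $s\in S_j\cap F_\ell$, and call $\mathrm{Search}(F_\ell,k,s)$. If it gives a set, return that set. Otherwise let $x_{j+1}$ be its solution, increase $j$ by one, and go to Step 2.

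## 2.3 Convergence Properties

**Theorem 2.1.** Assume (i) $L$ is discretely convex; (ii) measurements have error at most $\eta$; (iii) $B$ has side lengths at most $D$. Let $k^*=\lceil2\gamma^{-1}\log(p(D+1))\rceil$. Then, for any $x\in B$, $\mathrm{Search}(B,k^*,x)$ returns a solution of $B$ almost surely. The expected number of local searches is $\exp(O(\sqrt p\log(pD)))$.

*Remark:* The bound does not depend on $\eta$ or on the range of $L$. The key point is that Step 3 is executed only about once per call.

*Proof.* We first show that every set returned by $\mathrm{Search}(F,k,x)$ is $k$-improving for $x$, and that every declared solution is correct. We use induction on $k+d$, where $d$ is the number of free coordinates. Lemma 2.2 covers Step 1.

When Step 3 produces $x_{j+1}$, the induction hypothesis gives

$$L(x_{j+1})\le\min_{F_\ell}L+\Delta\le L(s)+\Delta<L(x_j). \tag{2.1}$$

Hence $L(x_j)\le L(x)$ for all $j$, and a set returned in Step 2 is $k$-improving for $x$. So is a set returned in Step 3, because $L(s)<L(x)$ and each label of $F_\ell$ is a label of $F$. Solutions returned in Step 2 are correct by induction.

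Next we bound the number of executions of Step 3. Write $m(\ell)=\min_{F_\ell}L$. For the label $\ell$ drawn in pass $j$, let

$$R=|\{\ell'\in\operatorname{lab}_F(S_j):m(\ell')\ge m(\ell)\}|.$$

Suppose that pass $j+1$ also reaches Step 3. By (2.1), each point of $S_{j+1}$ has loss less than $L(x_{j+1})-\Delta\le m(\ell)$. It therefore carries none of the $R$ labels just counted. Since Step 2 did not return $S$,

$$a_k>|\operatorname{lab}_F(S_j\cup S_{j+1})|\ge a_{k-1}+R,$$

so $R<\gamma a_{k-1}$.

Now order the labels of $S_j$ by decreasing $m$. The position of $\ell$ is uniform and is at most $R$, and there are at least $a_{k-1}$ labels. Given the history before the draw, the event $R<\gamma a_{k-1}$ thus has probability at most $\gamma$. It follows that Step 3 is executed at most $1/(1-\gamma)$ times in expectation. Step 2 is executed at most once more, so at most 3 times in expectation.

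Let $T(d,k)$ be the supremum, over slices, starting points and histories, of the conditional expected number of calls to Test. Then $T(0,k)=0$ and $T(d,0)\le1$. Conditioning at the start of each recursive call gives

$$T(d,k)\le3T(d,k-1)+\frac{T(d-1,k)}{1-\gamma}.$$

By induction,

$$T(d,k)\le(3/\gamma)^k(1-\gamma)^{-2d}, \tag{2.2}$$

because the two terms contribute at most the fractions $\gamma$ and $1-\gamma$ of this bound. In particular, the procedure terminates almost surely.

The box $B$ has at most $p(D+1)<a_{k^*}$ labels, so the top call cannot return a set. Finally, (2.2) gives

$$\log T(p,k^*)\le k^*\log(3/\gamma)+4\gamma p=O(\sqrt p\log(pD)),$$

and each call to Test uses at most $1+\lceil D\log(7D)\rceil$ local searches. Q.E.D.

# Chapter 3

# Minimization over the Whole Grid

We now reduce minimization over $\Theta$ to $p^{O(1)}\log N$ problems on boxes whose size does not depend on $N$. Measurements still have error at most $\eta$.

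## 3.1 Algorithm Description

Fix

$$\rho=\frac1{4p},\qquad\kappa=\frac1{4p^2},\qquad\lambda_0=\frac{\kappa^3}4,\qquad r=\frac p{\lambda_0}=256p^7,\qquad D=4r,$$

and let $\Delta=3\eta D$ as before. Put $\Omega=[-r,N+r]^p$. For a real point $w\in\Omega$, the set

$$B(w)=\{\theta\in\Theta:\|\theta-w\|_\infty\le2r\}$$

is a nonempty box with side lengths at most $D$. To *probe* $w$ means to find a solution $z(w)$ of $B(w)$, measure it once more, and record the result as $v(w)$. Thus $L$ is measured only at integer points.

The algorithm maintains an ellipsoid $E$. Initially $E$ is the ball circumscribed about $\Omega$. It performs at most $M=\lceil80p^2\log(p(N+1))\rceil$ rounds.

Each round is described in affine coordinates in which $E$ is the unit ball, and $\|\cdot\|$ denotes the Euclidean norm in those coordinates. The boxes $B(w)$ and the norm $\|\cdot\|_\infty$ always refer to the original coordinates.

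Step 1: Probe the $2p$ points $\pm\rho e_i$. Let $x$ be one with the largest $v$.

Step 2: If $\|x\|\le\kappa/2$, stop the algorithm.

Step 3: Put $u=x/\|x\|$ and choose an orthonormal basis $b_1,\dots,b_{p-1}$ of $u^\perp$. Probe the points

$$(1-\kappa^2)x\pm\kappa\|x\|b_j,\qquad j=1,\dots,p-1. \tag{3.1}$$

If the largest of their values exceeds $v(x)$, replace $x$ by a point attaining it and go to Step 2.

Step 4: Replace $E$ by the ellipsoid of Lemma 3.1 below, which contains $\{w:\|w\|\le1,\ u^Tw\le2\rho\}$. This ends the round.

There is one exception. If a point about to be probed lies outside $\Omega$, let $u$ be the unit outer normal, in the coordinates of the round, of a violated inequality of $\Omega$. Then go directly to Step 4.

When the algorithm stops or completes $M$ rounds, it returns the point $z(w)$ with the smallest recorded value $v(w)$.

## 3.2 Convergence Properties

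We need three lemmas. The first is the usual shallow-cut estimate.

**Lemma 3.1.** For a unit vector $u$, the set $\{w:\|w\|\le1,\ u^Tw\le2\rho\}$ lies in an ellipsoid whose volume is at most $e^{-1/(80p)}$ times that of the unit ball.

*Proof.* Put

$$s=\frac1{2p},\qquad c=\frac1{8p},\qquad b^2=\frac{(1-s)(1-c)^2}{1-s-2c}.$$

Take the ellipsoid with center $-cu$, semiaxis $1-c$ along $u$, and all other semiaxes equal to $b$. At a point of the given set with $u^Tw=t$, its defining quadratic form is at most

$$\frac{(t+c)^2}{(1-c)^2}+\frac{1-t^2}{b^2}.$$

This expression is convex in $t$ and equals 1 at $t=-1$ and $t=s$, which proves containment. Also,

$$b^2-1=\frac{2cs+(1-s)c^2}{1-s-2c}\le\frac{9c}{5p}.$$

The volume ratio is therefore $(1-c)b^{p-1}\le e^{-c/10}$. Q.E.D.

The next lemma takes the place of Jensen's inequality.

**Lemma 3.2.** Let $L$ be discretely convex. For any points $\theta_j\in\Theta$ and convex weights $\beta_j$, there is a $\theta\in\Theta$ such that

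$$\Big\|\theta-\sum_j\beta_j\theta_j\Big\|_\infty\le p,\qquad L(\theta)\le\sum_j\beta_jL(\theta_j).$$

*Proof.* Minimize $\sum_j\beta_jL(\theta_j)$ over convex weights with the same mean point. This linear program has $p+1$ equality constraints, so some optimal solution has at most $p+1$ positive weights.

It remains to prove the claim for $n$ positive weights with distance $n-1$ in place of $p$. This is clear for $n=1$. For $n>1$, apply induction to the first $n-1$ points with normalized weights, obtaining $\theta'$. Then apply (1.1) to $(1-\beta_n)\theta'+\beta_n\theta_n$. The loss inequality is preserved, and the distance is at most $(1-\beta_n)(n-2)+1\le n-1$. Q.E.D.

Define the cube

$$W=\{w\in\mathbb R^p:\|w-\theta^*\|_\infty\le r\}\subseteq\Omega.$$

Its radius is half that of the probed boxes. The difference absorbs the displacement in Lemma 3.2.

**Lemma 3.3.** Let $x$ be a probed point, and let $q$ be a convex combination of probed points $w_j$ with $v(w_j)\le v(x)$. Suppose that $x=\lambda w+(1-\lambda)q$ for some $w\in W$ and $\lambda\in[\lambda_0,1]$. Then

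$$L(z(x))\le L^*+(\Delta+2\eta)/\lambda_0 .$$

*Proof.* Write $q=\sum_j\beta_jw_j$, and put

$$x'=\lambda\theta^*+(1-\lambda)\sum_j\beta_jz(w_j).$$

Then

$$\|x'-x\|_\infty\le\lambda r+(1-\lambda)2r\le2r-p.$$

Also $L(z(w_j))\le L(z(x))+2\eta$ for every $j$. Lemma 3.2 therefore gives a point $\theta\in B(x)$ with

$$L(\theta)\le\lambda L^*+(1-\lambda)\big(L(z(x))+2\eta\big).$$

Since $z(x)$ is a solution of $B(x)$, we have $L(z(x))\le L(\theta)+\Delta$. Rearranging gives $\lambda(L(z(x))-L^*)\le\Delta+2\eta$. Q.E.D.

**Theorem 3.1.** Assume (i) $L$ is discretely convex on $\Theta$; (ii) measurements have error at most $\eta\ge0$. Then the algorithm of Section 3.1 returns a point $\hat\theta$ with

$$L(\hat\theta)\le L^*+2^{20}p^{13}\eta .$$

Its cost is as follows.

(a) If probes use Theorem 2.1, the expected number of measurements is at most $3^pe^{C\sqrt p\log p}\log N$, for an absolute constant $C$.

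(b) Suppose that $\eta>0$ and a bound $G\ge\max(\eta,\max L-L^*)$ is known. Then probes can be made deterministic, with at most $3^pp^{O(1)}\log N\,\log(1+G/\eta)$ measurements in total.

*Remarks:*

1. When $\eta=0$, version (a) finds an exact minimizer using only comparisons. It therefore also minimizes every strictly increasing transformation of a discretely convex loss.

2. The number of real arithmetic operations is within a factor $p^{O(1)}$ of the stated bounds. The factor $3^p$ comes entirely from local search.

3. When $\eta=0$, the domain may be all of $\mathbb Z^p$. Run the algorithm on boxes of radius $2^{2^j}$ around the initial guess until the output has no better neighbor in $\mathbb Z^p$. By Lemma 2.1, that output is optimal. If a minimizer lies within distance $N$ of the initial guess, bound (a) holds with a larger $C$, and $N$ need not be known.

*Proof.* Each point in (3.1) has squared norm

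$$(1-\kappa^2+\kappa^4)\|x\|^2\le(1-\kappa^2/2)\|x\|^2 .$$

Hence all points considered in a round have norm at most $\rho$, and Step 3 is executed $O(\kappa^{-2}\log(\rho/\kappa))$ times per round. The total number of probes is thus $p^{O(1)}\log N$.

Theorem 2.1 with $D=1024p^7$ now gives (a). For (b), solve each box by $\lceil D\log(1+G/\eta)\rceil$ successive local searches. By Lemma 2.1, the resulting gap is at most $\eta+2\eta D\le\Delta$.

It remains to prove the accuracy bound. Initially $W\subseteq E$, and $\operatorname{vol}E/\operatorname{vol}W\le(\sqrt p(N+1))^p$. By Lemma 3.1, the volume of $E$ after $M$ rounds would be less than that of $W$.

A cut caused by a point outside $\Omega$ preserves $W\subseteq E$. Indeed, that point has norm at most $\rho$, so $\Omega\subseteq\{w:u^Tw\le\rho\}$. Consequently, in some round that begins with $W\subseteq E$, one of the following two cases occurs. In both, $v(x)$ is the largest value recorded in that round.

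*Case 1: The algorithm stops in Step 2.* Choose any $w\in W$, and put $t=\kappa/4$ and $q=x-t(w-x)$. Then $\|q\|\le\kappa/2+2t=\kappa$. The convex hull of the points $\pm\rho e_i$ contains the ball of radius $\rho/\sqrt p\ge\kappa$, so it contains $q$.

*Case 2: Step 3 ends without replacing $x$, and $u^Tw>2\rho$ for some $w\in W$.* Write $w-x=au+h$ with $h\perp u$. Then $\rho<a\le1$ and $\|h\|\le1$. Put $t=\kappa^2\|x\|/a$, so that $\kappa^3/2\le t\le1$. Then

$$q=x-t(w-x)=(1-\kappa^2)x-th .$$

Moreover,

$$\sum_j|t\,b_j^Th|\le\frac{\kappa^2\|x\|\sqrt p}{\rho}\le\kappa\|x\| .$$

Thus $q$ lies in the convex hull of the points (3.1).

In both cases, $x=\lambda w+(1-\lambda)q$ with $\lambda=t/(1+t)\ge\lambda_0$. This relation is affine, so it also holds in the original coordinates, and Lemma 3.3 applies. The output has recorded value at most $v(x)$. Hence

$$L(\hat\theta)-L^*\le\frac{(3D+2)\eta}{\lambda_0}+2\eta\le\frac{4D\eta}{\lambda_0}=2^{20}p^{13}\eta .$$

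Q.E.D.

# Chapter 4

# Rate of Convergence with Noisy Measurements

Theorem 3.1 amplifies errors by a factor that depends only on $p$. Averaging repeated measurements is therefore enough to handle random noise.

## 4.1 Upper Bound for Finite Sample Performance

**Theorem 4.1.** Assume (i) $L$ is discretely convex on $\Theta$; (ii) the noise has size $\sigma$; (iii) $\varepsilon>0$ and $0<\delta\le1/4$. Then there is an algorithm that returns an $\varepsilon$-optimal point with probability at least $1-\delta$. Its expected number of measurements is at most

$$3^pe^{C\sqrt p\log p}\,\log N\,\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac{\log N}{\delta}\Big), \tag{4.1}$$

where $C$ is an absolute constant.

*Proof.* Put $\eta=\varepsilon/(2^{20}p^{13})$, and let $T$ be the bound in Theorem 3.1(a), rounded up. An *attempt* runs that algorithm, answering each request for a value by the mean of

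$$n_0=1+\lceil2\sigma^2\eta^{-2}\log(32T/\delta)\rceil$$

new measurements. The attempt is abandoned if it needs more than $4T$ requests. We repeat attempts until one finishes.

Given the past, each mean is in error by more than $\eta$ with probability at most $\delta/(16T)$, by the sub-Gaussian tail bound. An attempt therefore contains such an error with probability at most $\delta/4$.

Couple the attempt with an untruncated run in which each error is clipped to $[-\eta,\eta]$. The two runs agree until the first large error. By Theorem 3.1, the clipped run returns an $\varepsilon$-optimal point. By Markov's inequality, it needs more than $4T$ requests with probability at most $1/4$.

Given the past, each attempt thus finishes correctly with probability at least $3/4-\delta/4$. It finishes incorrectly with probability at most $\delta/4$. The expected number of attempts is at most 2, so the total failure probability is at most $\delta/2$ and the expected cost is at most $8Tn_0$. Since $\log T=O(p+\log\log(3N))$, this gives (4.1). Q.E.D.

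## 4.2 Asymptotic Performance

Wang (2013) compares algorithms by their probability of not returning the optimum. For that criterion we obtain an exponential rate.

**Corollary 4.1.** Assume conditions (i) and (ii) of Theorem 4.1. Suppose also that $L(\theta)\ge L^*+\Gamma$ for all $\theta\ne\theta^*$, with $\Gamma>0$ known. Then there is an algorithm whose estimate $\hat\theta_n$ after $n$ measurements satisfies

$$P(\hat\theta_n\ne\theta^*)\le\exp\Big(-\frac1{15}\Big\lfloor\frac n{n_1}\Big\rfloor\Big),$$

where $n_1$ is at most the value of (4.1) at $\varepsilon=\Gamma/2$ and $\delta=1/4$.

*Proof.* Run successive attempts with these parameters, and report the most frequent output of the first $k=\lfloor n/n_1\rfloor$ attempts, where $n_1=4Tn_0$. Given the past, each attempt returns $\theta^*$ with probability at least $11/16$. By the Azuma–Hoeffding inequality, the probability that at most half do so is at most $\exp(-2(3/16)^2k)\le e^{-k/15}$. Q.E.D.

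# Chapter 5

# Lower Bounds and Formal Comparison

We show that the base 3 cannot be improved, and then compare our rate with earlier ones.

## 5.1 Lower Bounds for All Algorithms

We construct losses in which any one of exponentially many points can be made optimal without changing another value. Chirkov et al. (2018) prove exponential lower bounds in a similar spirit for conic functions. The change of measure in part (b) below is standard in best-arm identification (Kaufmann et al., 2016).

Let the pair $(J,Z)$ be either $(\{0\},\{-1,0,1\}^p)$ or $([0,1],\{0,1\}^p)$. Write $k(t)=\operatorname{dist}(t,J)$ and

$$H(\theta)=\prod_{i=1}^p(k(\theta_i)+1)! .$$

For $z\in Z$, let $H_z$ agree with $H$ except that $H_z(z)=0$.

**Lemma 5.1.** The functions $H$ and $H_z$ are discretely convex on $\mathbb Z^p$.

*Proof.* For $u\in\mathbb R^p$, round each coordinate toward $J$, in either direction if it already lies in $J$. This gives $\bar u\in\mathcal N(u)$ with $k(\bar u_i)=\lfloor k(u_i)\rfloor$.

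Let $\phi$ be the piecewise linear interpolation of $\log((k+1)!)$. It is convex and nondecreasing. Hence $\exp(\sum_i\phi(k(u_i)))$ is a convex extension of $H$, and it is at least $H(\bar u)$. This proves (1.1) for $H$. It also proves (1.1) for $H_z$ when neither endpoint is $z$.

Now let $u=\lambda z+(1-\lambda)x$, with $x\ne z$ and $0<\lambda<1$. Put $d=\|x-z\|_\infty$. If $(1-\lambda)d<1$, then $z\in\mathcal N(u)$ and (1.1) holds. We may therefore assume that $1-\lambda\ge1/d$, and hence $d\ge2$.

Every coordinate satisfies $k(\bar u_j)\le k(x_j)$. If $k(x_j)\ge k(z_j)$, this follows from convexity of $k$. Otherwise $k(x_j)=0$ and $k(z_j)=1$, so $k(u_j)<1$.

Choose $i$ with $|x_i-z_i|=d$. Every point of $J$ is within distance 1 of $z_i$, so $k(x_i)+1\ge d$. The interval $\{t:k(t)\le k(x_i)\}$ contains the distinct points $z_i$ and $x_i$, so $u_i$ is in its interior. Thus $k(\bar u_i)\le k(x_i)-1$, and

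$$H_z(\bar u)\le\frac{H(x)}{k(x_i)+1}\le\frac{H(x)}d\le(1-\lambda)H_z(x).$$

Q.E.D.

**Theorem 5.1.** Assume (i) the noises are independent Gaussian variables with mean 0 and variance $\sigma^2\ge0$; (ii) $0<\delta\le1/8$; (iii) an algorithm returns an $\varepsilon$-optimal point with probability at least $1-\delta$ for every discretely convex loss on $\Theta$. Then its worst-case expected number of measurements is at least each of

$$\text{(a) }\ \frac{3^p-1}2,\qquad\text{(b) }\ (2^p-1)\frac{\sigma^2}{4\varepsilon^2}\log\frac1{4\delta},\qquad\text{(c) }\ \frac{\lfloor\log_2(N+1)\rfloor}4 .$$

*Proof.* For (a) and (b), translate $\Theta$ so that it contains $\{-1,0,1\}^p$. We compare the losses $2\varepsilon H$ and $2\varepsilon H_z$. Their restrictions to $\Theta$ are discretely convex, and $z$ is the only $\varepsilon$-optimal point of $2\varepsilon H_z$.

(a) Take $J=\{0\}$ and $z\ne0$. The output is 0 with probability at least $1-\delta$ under $2\varepsilon H$, and at most $\delta$ under $2\varepsilon H_z$. With common randomness, the two runs agree until $z$ is measured. Hence, under $2\varepsilon H$, the point $z$ is measured with probability at least $1-2\delta$. Summing over $z$ gives (a).

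(b) We may assume $\sigma>0$. Take $J=[0,1]$, and let $n_z$ be the expected number of measurements at $z$ under $2\varepsilon H$. For all but at most one $z\in\{0,1\}^p$, the event that the output differs from $z$ has probability at least $1/2$ under $2\varepsilon H$. Under $2\varepsilon H_z$, it has probability at most $\delta$.

By the chain rule, the relative entropy between the two runs is $n_z(2\varepsilon)^2/(2\sigma^2)$. By the data processing inequality, it is at least $\frac12\log(1/\delta)-\log2=\frac12\log(1/(4\delta))$. Summing over $z$ gives (b).

(c) Let $h=\lfloor\log_2(N+1)\rfloor$, and draw a uniform $h$-bit integer $t^*$. Let $I_j$ be the interval of $h$-bit integers that share its first $j$ bits. Define

$$L(\theta)=2\varepsilon\max_{0\le j\le h}(2N)^{h-j}\operatorname{dist}(\theta_1,I_j).$$

This is a convex function of the single integer variable $\theta_1$, so it satisfies (1.1). Its $\varepsilon$-optimal points are those with $\theta_1=t^*$.

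If $\theta_1\ne t^*$, the maximum is attained at the first $j$ with $\theta_1\notin I_j$. It therefore only helps the algorithm to reveal the bits of $t^*$ through the first disagreement with $\theta_1$. Each measurement reveals at most two new bits in conditional expectation, and the unrevealed bits remain uniform.

If some bit is unrevealed at the end, the output is correct with probability at most $1/2$. Thus all $h$ bits are revealed with probability at least $1-2\delta$. The expected number of measurements is at least $(1-2\delta)h/2\ge h/4$. Q.E.D.

## 5.2 Rate of Convergence Comparison

Table 5.1 adds our result to the comparison of Wang (2013, Table 5.1). Sampling every point equally also gives an exponential rate, but on the time scale $(N+1)^p$. Corollary 4.1 reduces that scale to about $3^p\log N$.

**Table 5.1** Probability of not returning the unique optimum after $k$ iterations or $n$ measurements. The ratio $\sigma/\Gamma$ is fixed.

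| Method | Assumption on the loss | Error probability |
|---|---|---|
| SR and SC, with prescribed coefficients | No convexity | No smaller than order $1/k$ |
| DSPSA | Strengthened inner product condition | $O(k^{-\alpha})$, $1/2<\alpha\le1$ |
| Equal sampling of all points | No convexity | At most $2(N+1)^p\exp(-c\lfloor n/(N+1)^p\rfloor)$ |
| Corollary 4.1 | Discrete convexity | At most $\exp(-\lfloor n/n_1\rfloor/15)$, with $n_1\le3^{p+o(p)}\log N\log\log(3N)$ |

# Chapter 6

# Conclusions

## 6.1 Summary

Miller's condition concerns only two points at a time and gives no convex extension. It nevertheless allows global minimization with $e^{O(\sqrt p\log p)}\log N$ local searches, even when the measurements contain errors. The resulting count of measurements has the optimal exponential base 3.

The lower bound also explains the limits of DSPSA. A method whose cost is polynomial in $p$ must assume more than discrete convexity, even without noise. Our own constants are large, and the results concern complexity rather than practical performance.

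## 6.2 Future Work

The first open problem is the coefficient of $\sigma^2/\varepsilon^2$ when the noise is exponentially large. Our bounds place it between $2^p$ and $3^{p+o(p)}$, apart from factors that depend on $N$ and $\delta$.

The second is whether the factor $e^{O(\sqrt p\log p)}$ can be made polynomial without introducing a dependence on the range of the loss.

The third is whether $3^p$ must multiply $\log N$, as in our upper bound, or can be added to it, as in our lower bound.
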